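# A SHORT CONVERGENCE PROOF FOR THE POD BASED INEXACT SQP METHOD IN BILINEAR ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahlbacher and Volkwein introduced an inexact SQP method for a bilinear elliptic problem with a finite-dimensional control space. Its subproblems are reduced by proper orthogonal decomposition (POD), and steps are accepted by an a-posteriori test. A short, self-contained proof of its local superlinear and quadratic convergence is given. The setting is theirs: full steps, the exact Hessian, a second-order sufficient condition and an inactive control constraint. The optimal control is inserted into the current subproblem, which it solves up to a quadratic defect. Adding two variational inequalities then bounds the error of the next iterate. No convergence theorem for Newton's method is needed.

*Key words and phrases.* Bilinear control, inexact SQP method, proper orthogonal decomposition, perturbation method, local convergence.

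## 1. Introduction

We consider a control problem for an elliptic equation in which the control $u$ multiplies the state $y$. With $x=(y,u)$ it has the form

$$\min J(x)\quad\text{subject to}\quad e(x)=0,\quad u\in U_{ad}.$$

Let $L(x,p)=J(x)+\langle e(x),p\rangle$ be its Lagrangian. At each iterate $z^k=(x^k,p^k)$, sequential quadratic programming (SQP) solves a linear-quadratic control problem; see [1]. Kahlbacher and Volkwein [6] replace this subproblem by a POD Galerkin model. They enlarge the model until a computable residual $\zeta^k$ is of order $\|L'(z^k)\|^{1+q}$. Their main result [6, Theorem 4.12] is local convergence to a solution $z^*$, superlinear for $0<q<1$ and quadratic for $q=1$.

Their proof has several stages. The residual bounds the distance to the exact control of the subproblem. This distance bounds the errors in state and adjoint, and hence the residual of the Karush–Kuhn–Tucker (KKT) system. The rates are then taken from the theory of inexact Newton methods, which goes back to [4] and requires an invertible KKT operator. The theories for variational inequalities [2, 5] likewise require a stability property that must be verified separately. Recent direct proofs for other SQP settings, with weaker second-order conditions, are [3, Lemma 3.5] and [10, Theorem 3.1]. There the new iterate solves a perturbed problem whose perturbation depends on that iterate and has to be absorbed.

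We compare the accepted control directly with the optimal control $u^*$. Under the second-order condition, and for $z^k$ near $z^*$, three product identities and one monotonicity inequality give

$$\|z^{k+1}-z^*\|\le C\big(\|z^k-z^*\|^2+\|\zeta^k\|_{L^2(\Omega)}\big). \tag{1.1}$$

The theorem follows by induction. The proof of (1.1) uses no exact SQP step, no inverse or stability theorem for the KKT system, and no absorption argument.

The tools are classical. Adding two variational inequalities goes back at least to [8], and it was used for Newton's method on monotone problems by Pang and Chan [12]. The residual comes from the perturbation method of [9, 13], which was combined with positivity of the reduced Hessian in [7]. Our contribution is the observation that, once the linearized state and adjoint are eliminated, the perturbation argument applied at $u^*$ already yields the convergence theorem.

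Section 2 describes the control problem. Section 3 treats a single inexact step. Section 4 contains the POD scheme and the convergence theorem. The two propositions are proved in the Appendix.

## 2. The bilinear control problem

This section fixes the notation and the hypotheses on the solution.

**2.1. The state equation.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $V=H^1(\Omega)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\Omega)$. Let $U\subset L^2(\Omega)$ be a finite-dimensional subspace with orthogonal projection $\Pi$. For a constant $u_a\ge0$ put

$$U_{ad}=\{u\in U: u\ge u_a\text{ a.e.}\}.$$

Let $\eta>0$, and let $\kappa\in L^\infty(\Omega)$ have a positive lower bound. The equation $-\nabla\cdot(\kappa\nabla y)+uy=f$ with $\kappa\,\partial_ny+\eta y=g$ on $\Gamma$ has the weak form $e(y,u):=A_uy-h=0$. Here $h\in V'$ collects the data, and

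$$\langle A_uy,\varphi\rangle=\int_\Omega(\kappa\nabla y\cdot\nabla\varphi+uy\varphi)\,d\mathbf x+\eta\int_\Gamma y\varphi\,d\mathbf s .$$

By Friedrichs' inequality, the symmetric operator $A_u:V\to V'$ is coercive uniformly in $u\in U_{ad}$. The embedding $V\subset L^4(\Omega)$ and the Lax–Milgram lemma give

$$|yp|\le C\|y\|_V\|p\|_V,\qquad \|wy\|_{V'}\le C|w|\,\|y\|_V,\qquad \|A_u^{-1}\|\le C \tag{2.1}$$

for $y,p\in V$, $w\in U$ and $u\in U_{ad}$. In particular, $A_u$ and $A_u^{-1}$ depend continuously on $u\in U_{ad}$.

**2.2. The cost and the Lagrangian.** Let $\chi$ be the characteristic function of the observation set, let $y_d\in L^2(\Omega)$ and $\sigma\ge0$. The problem is

$$\min\ J(y,u)=\tfrac12|\chi(y-y_d)|^2+\tfrac\sigma2|u|^2\quad\text{subject to}\quad A_uy=h,\quad u\in U_{ad}. \tag{P}$$

We give $Z=V\times U\times V$ the Hilbert product norm $\|\cdot\|$ and set $Z_{ad}=V\times U_{ad}\times V$. At $z=(y,u,p)$ the derivative of the Lagrangian is

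$$L'(z)=\big(A_up+\chi(y-y_d),\ \Pi(\sigma u+yp),\ A_uy-h\big)\in V'\times U\times V'. \tag{2.2}$$

By (2.1), $L'$ is Lipschitz continuous on bounded sets.

**2.3. Optimality conditions.** Throughout, $z^*=(y^*,u^*,p^*)\in Z_{ad}$ is a local solution of (P) together with its multiplier. Thus, with $G^*=\sigma u^*+y^*p^*$,

$$A_{u^*}y^*=h,\qquad A_{u^*}p^*=\chi(y_d-y^*),\qquad (G^*,w-u^*)\ge0\quad\text{for all }w\in U_{ad}. \tag{2.3}$$

In particular, $L'(z^*)=(0,\Pi G^*,0)$.

As in [6, Section 2.3], the convergence analysis requires the second-order sufficient condition. We use it as positivity of $L_{xx}(z^*)$ on $\ker e'(y^*,u^*)$:

$$|\chi s|^2+\sigma|w|^2+2(p^*s,w)>0\quad\text{for }0\ne w\in U,\quad s=-A_{u^*}^{-1}(wy^*). \tag{2.4}$$

## 3. The inexact SQP step

We now write the subproblem in terms of the control alone and estimate the error after one step.

**3.1. The subproblem.** Fix an iterate $z=(x,p)=(y,u,p)\in Z_{ad}$. The SQP subproblem is

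$$\min_\xi\ J'(x)\xi+\tfrac12L_{xx}(z)(\xi,\xi)\quad\text{subject to}\quad e(x)+e'(x)\xi=0,\quad x+\xi\in V\times U_{ad}.$$

For a new control $v\in U$, the new state, the new multiplier and the gradient are

$$\begin{aligned}
Y(v)&=A_u^{-1}\big(h-(v-u)y\big),\\
P(v)&=A_u^{-1}\big(\chi(y_d-Y(v))-(v-u)p\big),\\
G(v)&=\sigma v+(Y(v)-y)p+yP(v).
\end{aligned} \tag{3.1}$$

These maps depend on $z$ and are affine in $v$. The optimality system of the subproblem asks for $\bar v\in U_{ad}$ with

$$(G(\bar v),w-\bar v)\ge0\quad\text{for all }w\in U_{ad}. \tag{3.2}$$

This is [6, (3.9)] with the exact Hessian, written for the new state and control instead of their increments. We call $\bar v$ *inactive* if (3.2) holds as the equation $\Pi G(\bar v)=0$. This is the form in which inactivity is used in [6, Section 4.6]; see also Remark 4.4.

**3.2. A-posteriori estimate for the next iterate.** Following [9, 13], we call $\zeta\in L^2(\Omega)$ a *residual* of $v\in U_{ad}$ if

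$$(G(v)+\zeta,w-v)\ge0\quad\text{for all }w\in U_{ad}. \tag{3.3}$$

The choice made in [6] is

$$\zeta=\max(0,-G(v))\ \text{ on }\{v=u_a\},\qquad \zeta=-G(v)\ \text{ elsewhere}. \tag{3.4}$$

It satisfies (3.3) because the integrand is nonnegative almost everywhere.

The following estimate carries the convergence proof. It is proved in the Appendix.

**Proposition 3.1.** *Assume (2.4). There are $\rho_0\in(0,1]$ and $\gamma,C_0>0$ such that the following holds for every $z\in Z_{ad}$ with $\|z-z^*\|\le\rho_0$. First,*

$$(G(v+w)-G(v),w)\ge\gamma|w|^2\quad\text{for all }v,w\in U. \tag{3.5}$$

*Second, for every $v\in U_{ad}$ and every residual $\zeta$ of $v$,*

$$\|(Y(v),v,P(v))-z^*\|+|G(v)-G^*|\le C_0\big(\|z-z^*\|^2+|\zeta|\big). \tag{3.6}$$

## 4. The POD discretization and convergence

In this section the control $v$ is computed from a reduced model, and the convergence theorem is derived from Proposition 3.1.

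**4.1. The POD Galerkin scheme.** A POD basis consists of eigenfunctions of the correlation operator of a set of snapshots. As in [6, Section 4.1], it is completed to an orthonormal basis $\{\psi_i\}_{i\ge1}$ of $V$. We need no further property of it.

Put $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. For $r\in V'$ let $T_\ell r\in V^\ell$ solve

$$\langle A_uT_\ell r,\psi\rangle=\langle r,\psi\rangle\quad\text{for all }\psi\in V^\ell.$$

Define $Y_\ell,P_\ell,G_\ell$ by (3.1) with $T_\ell$ in place of $A_u^{-1}$. The reduced subproblem asks for $v_\ell\in U_{ad}$ with

$$(G_\ell(v_\ell),w-v_\ell)\ge0\quad\text{for all }w\in U_{ad}. \tag{4.1}$$

Comparing (4.1) with (3.3) shows that, besides (3.4), $v_\ell$ has the residual

$$\zeta_\ell=\Pi\big(G_\ell(v_\ell)-G(v_\ell)\big). \tag{4.2}$$

The next proposition shows that this residual can meet any positive tolerance. It is not needed for the rates. Its proof is in the Appendix.

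**Proposition 4.1.** *Assume (2.4), and let $z\in Z_{ad}$ with $\|z-z^*\|\le\rho_0$. Then (4.1) has a unique solution for all large $\ell$, and $|\zeta_\ell|\to0$ as $\ell\to\infty$.*

**4.2. Local convergence.** The method is as follows. Any residual may be used in step 4, in particular (3.4) or (4.2).

**Algorithm 1** (inexact SQP method of [6], local form)

1. Choose $z^0\in Z_{ad}$ and $q\in(0,1]$. Set $k=0$.
2. Stop if $L'(z^k)=0$. Otherwise put $\varepsilon_k=\frac12\min\big(1,\|L'(z^k)\|^{1+q}\big)$.
3. Take $z=z^k$ in (3.1), and keep or recompute the POD basis.
4. Increase $\ell$ until (4.1) has a solution $v_\ell$ whose residual $\zeta^k$ satisfies $|\zeta^k|<\varepsilon_k$.
5. Set $z^{k+1}=(Y(v_\ell),v_\ell,P(v_\ell))$, increase $k$ by one and go to step 2.

**Remark 4.2.** This is [6, Algorithm 3] with full steps and the exact Hessian, as specified for the convergence theorem in [6, Remark 4.13]. Our $q$ is the parameter of that theorem; the exponent in the algorithm of [6] is our $1+q$. The multiplier increment in the Newton system [6, (1.3)] corresponds to $P(v_\ell)-p^k$. A positive stopping tolerance or an upper bound on $\ell$ only truncates the sequence.

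**Theorem 4.3.** *Let $z^*$ satisfy (2.3) and (2.4), and let $q\in(0,1]$. There are $\rho,c>0$ with the following property. Let $\{z^k\}$ be generated by Algorithm 1, and suppose that*

- **(A1)** $\|z^0-z^*\|\le\rho$;
- **(A2)** *the subproblem (3.2) at $z^0$ has an inactive solution, or $L'(z^*)=0$.*

*Then every step satisfies*

$$\|z^{k+1}-z^*\|\le c\,\|z^k-z^*\|^{1+q}\le\tfrac12\|z^k-z^*\|. \tag{4.3}$$

*Hence an infinite sequence of iterates converges to $z^*$. The rate is superlinear for $q\in(0,1)$, with factors $c_k=c\|z^k-z^*\|^q\to0$, and quadratic for $q=1$.*

*Proof.* Let $\rho\le\rho_0$ and $E_k=\|z^k-z^*\|$. If $\bar v$ is an inactive solution at $z^0$, then (3.6) with $\zeta=0$ gives

$$\|L'(z^*)\|=|\Pi(G^*-G(\bar v))|\le C_0\rho^2 .$$

The left side does not depend on $\rho$. So for small $\rho$, (A1) and (A2) can hold only if $L'(z^*)=0$.

Let $M$ be a Lipschitz constant of $L'$ on the closed unit ball around $z^*$. If $E_k\le\rho$, then $|\zeta^k|\le(ME_k)^{1+q}$, and (3.6) yields

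$$E_{k+1}\le C_0\big(E_k^2+(ME_k)^{1+q}\big)\le cE_k^{1+q},\qquad c=C_0(1+M^{1+q}).$$

Decrease $\rho$ so that $c\rho^q\le\frac12$. Then (4.3) follows by induction. ∎

**Remark 4.4.** We compare the hypotheses with those of [6, Theorem 4.12].

1) The second-order condition is required in [6, Section 2.3] but is not repeated in the statement of that theorem. At an interior local minimizer it follows from unique solvability of the subproblem at $z^*$. Indeed, for $z=z^*$ we have $\Pi G(v)=H(v-u^*)$, where $H$ is the positive semidefinite Hessian of the reduced cost. If (2.4) fails, then $H$ has a kernel, and (3.2) has a segment of solutions.

2) In [6], inactivity is assumed for all exact subproblems and, in assumption (A3), for the reduced ones. We need it only for the first exact subproblem.

3) Inactivity is written in [6] as $\bar v>u_a$ a.e. and is then used as $\Pi G(\bar v)=0$. The first property implies the second for the piecewise constant controls used there, but not for every space $U$. Our formulation loses no case of convergence by this. Suppose that (3.4) is used, that the accepted controls exceed $u_a$ a.e. as in (A3), and that $z^k\to z^*$. Then

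$$-\zeta^k=\sigma u^{k+1}+(y^{k+1}-y^k)p^k+y^kp^{k+1}\to G^*.$$

Since $|\zeta^k|\le\frac12\|L'(z^k)\|$, we obtain $|G^*|\le\frac12|\Pi G^*|$. Hence $G^*=0$, and the second alternative in (A2) holds.

**Remark 4.5.** 1) At an interior solution, (2.3) says only that $G^*$ is orthogonal to $U$. If $G^*\ne0$, the last computation shows that the pointwise residual (3.4) cannot pass the test along an infinite sequence of inactive iterates converging to $z^*$. This is why Proposition 4.1, unlike [6, Theorem 4.8], is stated for the projected residual (4.2). Theorem 4.3 applies to both residuals.

2) Assumption (A2) serves only to make the tolerance vanish at $z^*$. In the spirit of [11], one may replace the middle component of (2.2) in step 2 by $u-\operatorname{Proj}_{U_{ad}}(u-\sigma u-yp)$. The resulting map is Lipschitz on bounded sets and vanishes at $z^*$ by (2.3). For this variant, the second paragraph of the proof gives (4.3) under (2.4) and (A1) alone, so active constraints are allowed.

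## Appendix

**Proof of Proposition 3.1.** Put $(\delta y,\delta u,\delta p)=z-z^*$, and let $E=\|z-z^*\|\le1$. The constants $C$ do not depend on $z$, $v$ or $\zeta$.

*Monotonicity.* When $v$ changes by $w$, the values $Y$, $P$ and $G$ change by

$$s=-A_u^{-1}(wy),\qquad r=-A_u^{-1}(\chi s+wp),\qquad \sigma w+sp+yr .$$

By (2.1), the three maps are therefore Lipschitz in $v$, uniformly in $z$. The symmetry of $A_u$ gives $(yr,w)=-\langle A_ur,s\rangle=|\chi s|^2+(ps,w)$. Hence

$$(G(v+w)-G(v),w)=|\chi s|^2+\sigma|w|^2+2(ps,w).$$

This quadratic form on the finite-dimensional space $U$ depends continuously on $z$. By (2.4) it is positive definite at $z^*$. Thus (3.5) holds for suitable $\gamma$ and $\rho_0$.

*The defect of $u^*$.* Insert $v=u^*$ into (3.1) and subtract (2.3), using $A_u\varphi=A_{u^*}\varphi+\delta u\,\varphi$. This gives

$$\begin{aligned}
A_u\big(Y(u^*)-y^*\big)&=\delta u\,\delta y,\\
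A_u\big(P(u^*)-p^*\big)&=\delta u\,\delta p-\chi\big(Y(u^*)-y^*\big),\\
G(u^*)-G^*&=\big(Y(u^*)-y^*\big)p+y\big(P(u^*)-p^*\big)-\delta y\,\delta p .
\end{aligned}$$

Applying (2.1) to these lines in turn, we get

$$\|Y(u^*)-y^*\|_V+\|P(u^*)-p^*\|_V+|G(u^*)-G^*|\le CE^2. \tag{A.1}$$

*Comparison.* Take $w=u^*$ in (3.3) and $w=v$ in (2.3). Together with (3.5), these inequalities give

$$\gamma|v-u^*|^2\le(G(v)-G(u^*),v-u^*)\le(G^*-G(u^*)-\zeta,\ v-u^*).$$

So $|v-u^*|\le C(E^2+|\zeta|)$. Now (3.6) follows from (A.1) and the Lipschitz continuity of $Y$, $P$ and $G$. ∎

**Proof of Proposition 4.1.** The operators $T_\ell$ are uniformly bounded, since $A_u$ is coercive. For each $r\in V'$, Céa's lemma gives

$$\|T_\ell r-A_u^{-1}r\|_V\le C\operatorname{dist}(A_u^{-1}r,V^\ell)\to0 .$$

Hence $G_\ell(v)\to G(v)$ in $L^2(\Omega)$ for each $v\in U$. These maps are affine and $\dim U<\infty$. So the convergence is uniform on bounded sets, and $G_\ell$ satisfies (3.5) with constant $\gamma/2$ for large $\ell$.

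A variational inequality for a bounded coercive bilinear form on a nonempty closed convex subset of a Hilbert space has exactly one solution [8]. Thus $v_\ell$ exists and is unique for large $\ell$. Taking $w=u$ in (4.1), we find

$$\tfrac\gamma2|v_\ell-u|^2\le(G_\ell(v_\ell)-G_\ell(u),v_\ell-u)\le|G_\ell(u)|\,|v_\ell-u| .$$

So the $v_\ell$ are bounded, and $|\zeta_\ell|\le|G_\ell(v_\ell)-G(v_\ell)|\to0$. ∎

## References

[1] W. Alt. The Lagrange–Newton method for infinite-dimensional optimization problems. *Numer. Funct. Anal. Optim.*, 11:201–224, 1990.

[2] J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[3] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

[4] R.S. Dembo, S.C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19:400–408, 1982.

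[5] A.L. Dontchev and R.T. Rockafellar. Convergence of inexact Newton methods for generalized equations. *Math. Program.*, 139:115–137, 2013.

[6] M. Kahlbacher and S. Volkwein. POD a-posteriori error based inexact SQP method for bilinear elliptic optimal control problems. SFB-Report 2010-015, Graz, 2010. Journal version: *ESAIM Math. Model. Numer. Anal.*, 46:491–511, 2012. All numbers and comparisons above refer to the report.

[7] E. Kammann, F. Tröltzsch, and S. Volkwein. A posteriori error estimation for semilinear parabolic optimal control problems with application to model reduction by POD. *ESAIM Math. Model. Numer. Anal.*, 47:555–581, 2013.

[8] J.-L. Lions and G. Stampacchia. Variational inequalities. *Comm. Pure Appl. Math.*, 20:493–519, 1967.

[9] K. Malanowski, C. Büskens, and H. Maurer. Convergence of approximations to nonlinear optimal control problems. In A.V. Fiacco (ed.), *Mathematical Programming with Data Perturbations*, Marcel Dekker, New York, 253–284, 1997.

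[10] A. Nurkanović. Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192, 2026.

[11] J.-S. Pang. Inexact Newton methods for the nonlinear complementarity problem. *Math. Program.*, 36:54–71, 1986.

[12] J.-S. Pang and D. Chan. Iterative methods for variational and complementarity problems. *Math. Program.*, 24:284–313, 1982.

[13] F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Comput. Optim. Appl.*, 44:83–115, 2009.
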